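\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sign}{sign}

\title{Frozen Features Are Enough: How ADAM Simulates Any Symmetric Learning Rule at Infinite Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinite width model with frozen features can express what feature learning would have produced. This does not mean that a standard optimizer can find it. We show that unmodified ADAM can. Take an infinite layer of random ReLU features on the sphere in \(\R^d\), and train only the last layer on \(n\ge 2d+2\) examples. We prove that positive step sizes, chosen before the data are seen, can make this model follow any continuous learning rule that commutes with orthogonal maps of the inputs and negation of the labels. This holds to any accuracy and at any finite number of checkpoints, and the two symmetries are necessary. It follows that the frozen model comes arbitrarily close to the minimax risk of every symmetric class of targets, while SGD and the kernel variant ADAM* can need exponentially more examples. For general features, we determine exactly which last layers ADAM can approach. Our schedules are very long, and we make no claim of efficiency.
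\end{abstract}

\section{Introduction}

Infinite width networks in the Neural Tangent Kernel regime \cite{ntk} do not learn features \cite{yanghu}. They also provably fail on problems that are easy, in terms of sample size, for a learner that can choose its features \cite{yehudai,kamath}. It is natural to blame the second fact on the first.

Sernau \cite{sernau} questions this diagnosis. His Theorem 1 trades an infinitesimal motion of the feature distribution for a reweighting of the last layer, so that freezing the features costs no expressiveness. He points to the optimizer instead, and his Theorem 2 gives a kernel representation for ADAM*, a version of ADAM \cite{adam} whose second moments are averaged across features.

But that reweighting is computed from the velocity field of the feature learner being imitated. The step from there to an ordinary optimizer is an informal argument about stationary points of the training loss. As we'll see, it cannot be extended to test loss for either SGD or ADAM*. Is there a standard optimizer for which freezing really costs nothing?

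We'll prove that ADAM itself is one. Our main result, Theorem \ref{main}, characterizes the continuous learning rules that ADAM can reproduce on frozen ReLU features: they are exactly the rules that share the model's two symmetries. These include gradient descent on all layers of a deep network, averaged over its initialization. The only thing we design is the sequence of step sizes, and it does not depend on the training set. Along the way we obtain an exact representer theorem for unmodified ADAM and general features (Theorem \ref{reach}).

Several earlier results come close. Yang and Littwin \cite{tp4b} derive the infinite width limits of ADAM, and show that without feature learning the kernel is replaced by a nonlinear operator. Our question is what such nonlinear dynamics can learn. Adaptive methods are known to leave the span of the data \cite{wilson}, and ADAM's implicit bias \cite{zhang} is known to depend on its schedule \cite{gronich}. Frozen features can also beat kernels under an explicit \(\ell_1\)-type penalty \cite{bach}. We know of no earlier proof that ADAM on standard frozen features can beat every kernel method.

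The closest universality results are due to Abbe and Sandon \cite{abbesandon} and Abbe et al.\ \cite{abbe}; see also \cite{welper}. They simulate arbitrary learners by gradient descent on a network built for the purpose, and we borrow their plan of first copying the sample into memory. Our contribution is that the model can be fixed, standard, and linear in its trainable weights. The price is efficiency. Their simulations run in polynomial time, while ours uses infinite width, exact arithmetic, and a number of steps that we do not bound.

\section{Notation: Training a Frozen Infinite Model}

We follow the notation of \cite{sernau}. A feature \(g_\omega(x)\) has frozen parameters \(\omega\sim\Omega\), and is square integrable in \(\omega\) for each \(x\). The last layer, or \emph{readout}, is a real function \(M(\omega)\), and the model is
\[
f_M(x)=\E_{\omega\sim\Omega}\left[g_\omega(x)M(\omega)\right].
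\]
For a dataset \(D=((x_1,y_1),\dots,(x_n,y_n))\) with \(n\ge2\) and real labels, write
\[
g_j(\omega)=g_\omega(x_j),\qquad e_j=\sign g_j,\qquad u_j=\E[e_1g_j],\qquad r_j(D,M)=f_M(x_j)-y_j .
\]
The corresponding vectors in \(\R^n\) are \(g\), \(u\) and \(r\). We use \(\odot\) for the coordinatewise product, put \(z^2=z\odot z\), and take \(\sign 0=0\) and \(0/0=0\).

\begin{defn}[ADAM]
Fix \(0\le\beta_1<\beta_2<1\). Given an order \(i_1,i_2,\ldots\in\{1,\dots,n\}\) and step sizes \(\alpha_t>0\), start from \(M_0=m_0=v_0=0\) and set, pointwise in \(\omega\),
\begin{gather*}
J_t=r_{i_t}(D,M_{t-1})\,g_{i_t},\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)J_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)J_t^2,\\
U_t=\frac{m_t}{1-\beta_1^t}\left(\frac{v_t}{1-\beta_2^t}\right)^{-1/2},\qquad M_t=M_{t-1}-\alpha_tU_t .
\end{gather*}
\end{defn}

This is ADAM on the squared loss with batch size one. When \(\Omega\) is uniform on a finite set, it is the usual finite width algorithm, up to a rescaling of the step sizes.

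We do not get to choose the order. We only ask that it be \emph{rich}, meaning that every finite string of indices occurs in it consecutively (and hence occurs infinitely often). Independent uniform sampling produces a rich order with probability one. A rich order is fixed from now on, and step sizes may depend on it.

\subsection{The ReLU model}

Our main example has inputs on the unit sphere \(\Sph\), \(d\ge2\), and features
\[
g_\omega(x)=4\sqrt{\pi}\,(\omega\cdot\tilde x)_+,\qquad \tilde x=(x,1),\qquad \omega\sim N(0,I_{d+1}).
\]
The constant is for convenience, and any other can be absorbed into the step sizes. Standard Gaussians \(Z,Z'\) with correlation \(\rho\) satisfy \(\E[1_{Z>0}Z'_+]=(1+\rho)/(2\sqrt{2\pi})\), so
\begin{equation}\label{signkernel}
f_{e_j}(x)=3+x_j\cdot x\in[2,4].
\end{equation}
This is the sign descent kernel of \cite{malladi} for our model. With \(G_{ij}=x_i\cdot x_j\), adding \(e_j\) to the readout raises \(r_j\) by \(4\) and raises \(r_i\) by \(3+G_{ij}\). Note also that \(\|f_M\|_\infty\le4\sqrt\pi\|M\|_2\).

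Throughout, \(\cD\) denotes either a compact set of datasets for the ReLU model, or a single dataset for general features with all \(u_j\ne0\).

\section{A Simpler ADAM}

ADAM is hard to steer because it has memory. But while the step sizes are tiny the readout barely moves, and the memory simply records which examples went by. We can wait for a history that we like, and then take one large step.

A \emph{word} is an infinite sequence \(w=(w_0,w_1,\dots)\) of indices, read backwards in time. We only use words that are \emph{constant}, or else \emph{complete}, in the sense that every index occurs. Define
\[
p_j(w)=(1-\beta_1)\sum_{h:\,w_h=j}\beta_1^h,\qquad q_j(w)=(1-\beta_2)\sum_{h:\,w_h=j}\beta_2^h,\qquad \Phi_w(z)=\frac{p(w)\cdot z}{\sqrt{q(w)\cdot z^2}} .
\]
Each \(\Phi_w\) is odd, bounded, and invariant under positive scaling. It is smooth away from the origin if \(w\) is complete, and equals \(\sign z_j\) if \(w\) is the constant word \(j\).

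\begin{defn}[Programs]
A \emph{program} is a finite list of steps \((w,A)\) with \(A>0\). A step replaces \(M\) by \(M-A\,\Phi_w(r(D,M)\odot g)\). For the constant word \(j\) it subtracts \(A\sign(r_j)e_j\), and we call it a \emph{sign step on \(j\) of size \(A\)}. A run has \emph{margin} \(\gamma\) if, before each step \((w,A)\), we have \(|r_j|\ge\gamma\) for every index \(j\) occurring in \(w\).
\end{defn}

\begin{lem}[ADAM runs programs]\label{run}
Fix a program with \(P\) steps and \(\gamma,\delta>0\). Let \(M^{(1)},\dots,M^{(P)}\) be its iterates starting from zero. There are positive step sizes and times \(t_1<\dots<t_P\) such that \(\max_k\|M_{t_k}-M^{(k)}\|_2\le\delta\) for every \(D\in\cD\) on which the run has margin \(\gamma\).
\end{lem}

Call \(\varphi:\R^n\to\R\) a \emph{pattern} if it is a uniform limit of linear combinations of the \(\Phi_w\). Patterns form a vector space, and it is a large one.

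\begin{lem}[There are many patterns]\label{patterns}
For every \(j\) and every continuous function \(\psi\) on the probability simplex, the function \(z\mapsto (z_j/|z|)\,\psi(z^2/|z|^2)\), with value \(0\) at the origin, is a pattern.
\end{lem}

Both lemmas are proved in the appendix. A pattern gives a readout on every dataset, namely
\[
W\varphi=\varphi(u\odot g).
\]
This depends on the inputs but not on the labels. The pattern \(\sign z_j\) gives \(e_j\) in the ReLU model.

\subsection{Programming with positive step sizes}

We'll assemble programs from small operations, so we need a definition that tolerates small errors. A set \(\cS\) of pairs \((D,M)\) with \(D\in\cD\) is \emph{bounded} if \(\|M\|_\infty\) is bounded on it. An \emph{operation} assigns a new readout \(O(D,M)\) to each pair, again with bounded norm.

\begin{defn}
An operation is \emph{programmable} on \(\cS\) if for every \(\delta>0\) there are a program and \(\eta,\gamma>0\) with the following property. Whenever \((D,M)\in\cS\) and \(\|M'-M\|_\infty\le\eta\), the run on \(D\) from \(M'\) has margin \(\gamma\) and ends within \(\delta\) of \(O(D,M)\) in \(\|\cdot\|_\infty\).
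\end{defn}

Programmable operations compose. Choose the program for the last operation first, and then carry out the earlier ones to accuracy \(\min(\eta,\delta)\). This approximates all the intermediate results as well.

Our basic operation reads one sign and adds a pattern. Negative coefficients might seem to require negative step sizes. We get them by overshooting.

\begin{lem}[Reading a sign]\label{read}
Let \(\varphi\) be a pattern. Let \(i=1\), or let \(i\) be arbitrary in the ReLU model. Then \(M\mapsto M+\sign(r_i)W\varphi\) is programmable on any bounded set where \(|r_i|\) is bounded away from zero.
\end{lem}

\begin{proof}
Let \(s=\sign r_i\). A small perturbation of \(M\) preserves \(s\) and keeps \(r_i\) away from zero, so after enlarging the set it suffices to treat \(M'=M\). We may also assume that \(\varphi\) is a finite sum \(\sum_lc_l\Phi_{w_l}\). All estimates below are for \(R\to\infty\), uniformly over the set and over \(\omega\).

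We first move to \(M-sRe_1\). If \(i=1\), this is one sign step. Otherwise take sign steps on \(i,1,1,i\) of sizes \(R,3R,4R,R\). By \eqref{signkernel}, all residuals have sign \(-s\) after the first, \(s\) after the second, and \(-s\) after the third. So the successive displacements from \(M\) are
\[
-sRe_i,\qquad -sRe_i+3sRe_1,\qquad -sRe_i-sRe_1,\qquad -sRe_1 .
\]

At any readout \(M\pm sRe_1+O(1)\) we have \(r_j=\pm sRu_j(1+o(1))\) for all \(j\). Each \(\Phi_w\) is either continuous on the unit sphere or the sign of a coordinate, so at such a readout
\[
\Phi_w(r\odot g)=\pm s\,\Phi_w(u\odot g)+o(1).
\]
Take the steps \((w_l,c_l)\) with \(c_l>0\). Then take a sign step on \(1\) of size \(2R\), which turns \(-sRe_1\) into \(+sRe_1\). Take the steps \((w_l,-c_l)\) with \(c_l<0\), and finish with a sign step on \(1\) of size \(R\). The result is \(M+sW\varphi+o(1)\). The first step uses only \(r_i\), and before each later step all residuals have size of order \(R\), which gives the margin.
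\end{proof}

\section{A Representer Theorem for ADAM}

Under SGD or ADAM*, every update is a linear combination of \(g_1,\dots,g_n\). The readout is trapped in a space of dimension at most \(n\), which is why these optimizers have kernel representations. We can now identify the corresponding space for ADAM.

\begin{thm}\label{reach}
Consider any features and any dataset with \(y_1\ne0\) and all \(u_j\ne0\). The set of readouts \(M_T\) that ADAM reaches, over all \(T\) and all positive step sizes, has the same closure in \(L^2(\Omega)\) as
\[
\Big\{\textstyle\sum_{j=1}^n e_j\,Y_j\big(g^2/|g|^2\big)\;:\;Y_1,\dots,Y_n\text{ bounded and Borel}\Big\}.
\]
\end{thm}

\begin{proof}
Each update has the form \(U_t=\sum_j\mu_jg_j/(\sum_l\nu_lg_l^2)^{1/2}\) for scalars \(\mu_j\) and \(\nu_j\ge0\), with \(\mu_j=0\) whenever \(\nu_j=0\). The \(j\)th term is \(e_j\) times a bounded function of \(g^2/|g|^2\). This gives one inclusion.

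For the other, Lemmas \ref{run} and \ref{read} show that every \(W\varphi\) is a limit of reachable readouts. These form a vector space, so it suffices to approximate a single term \(e_jY_j\). Put \(z=u\odot g/|u\odot g|\). The vectors \(z^2\) and \(g^2/|g|^2\) determine each other, so \(e_jY_j=z_j\psi(z^2)\), where \(\psi=\sign(u_j)Y_j/|z_j|\) when \(z_j\neq0\) and \(\psi=0\) otherwise. This \(\psi\) is square integrable for the finite measure \(A\mapsto\E[z_j^21_{z^2\in A}]\) on the simplex. Approximate it by continuous functions in that norm and apply Lemma \ref{patterns}.
\end{proof}

For features with values \(\pm1\), the space is just the span of the \(g_j\), and ADAM is a kernel method. For nonnegative features, it contains every square integrable function of the direction \(g/|g|\) that vanishes where \(g=0\). In the ReLU model this is enough to approximate any continuous predictor.

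Call a dataset \emph{generic} if \(y_1\ne0\) and any \(d+1\) of the vectors \(\tilde x_j\) are linearly independent.

\begin{lem}\label{dense}
In the ReLU model, let \(D\) be generic with \(n\ge2d+2\). As \(\varphi\) ranges over the patterns that are continuous away from the origin, the functions \(f_{W\varphi}\) are dense in \(C(\Sph)\).
\end{lem}

The proof is in the appendix.

\section{Feature Learning for Frozen Models}

So far the step sizes have been allowed to depend on the dataset, so one might suspect that they are doing the learning. We now choose them in advance. For the rest of the paper we work in the ReLU model.

For \(Q\in O(d)\), let \(QD\) be the dataset with inputs \(Qx_j\) and the same labels. Let \(-D\) have the same inputs and labels \(-y_j\). A \emph{learning rule} is a map \(D\mapsto F_D\in C(\Sph)\). It is \emph{symmetric} if
\[
F_{QD}(Qx)=F_D(x)\qquad\text{and}\qquad F_{-D}=-F_D .
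\]

Feature learning typically has these symmetries, as was noted for rotations in \cite{ng}. Take a fully connected network of any depth and width, with \(C^1\) activations, a linear output layer, and the usual independent centered Gaussian initialization. Train all of its layers by \(k\) steps of gradient descent on the squared loss. Its expected output, clipped to a fixed interval \([-C,C]\) so that the expectation exists, is a continuous symmetric rule \(F^k\). Infinite width limits of such networks inherit the symmetries, and are covered whenever they depend continuously on the data.

\begin{thm}\label{main}
Let \(n\ge2d+2\). Let \(\cD\) be a compact set of generic datasets, closed under \(D\mapsto QD\) and \(D\mapsto-D\), and let \(F^1,\dots,F^K:\cD\to C(\Sph)\) be continuous. The following are equivalent.
\begin{enumerate}
\item[(i)] Each \(F^k\) is symmetric.
\item[(ii)] For every \(\delta>0\) there is a finitely supported distribution over checkpoints \(T_1<\dots<T_K\) and positive step sizes \(\alpha_1,\dots,\alpha_{T_K}\) such that, for every \(D\in\cD\), ADAM on the frozen ReLU model satisfies
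\[
\Pr\Big[\max_{k\le K}\,\sup_{x\in\Sph}\big|f_{M_{T_k}}(x)-F^k_D(x)\big|\le\delta\Big]\ge1-\delta .
\]
\end{enumerate}
\end{thm}

The theorem also holds when a sufficiently small constant \(\epsilon\), depending on the construction, is added to ADAM's denominator. The proof of Lemma \ref{run} covers this case.

The idea is to treat the residuals as registers. We measure the dataset to finite precision and store the outcome as one large number. That number then selects the answers from a finite table. To do this we need a conditional instruction.

\subsection{Branches and lookup tables}

\begin{lem}[Branching]\label{branch}
Let \(i\ne j\), let \(\varphi\) be a pattern, and let \(h\) be a linear combination of \(e_1,\dots,e_n\) with fixed coefficients. Consider a bounded set on which \(r_j(D,M)\ge1\), \(r_j(D,M+h)\ge1\), and \(|r_i(D,M+h)|\) is bounded away from zero. On this set,
\[
M\mapsto M+1\{r_i(D,M+h)<0\}\,W\varphi
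\]
is programmable.
\end{lem}

\begin{proof}
Every move below is an instance of Lemma \ref{read}. Let \(s=\sign r_i(D,M+h)\), and let \(R\) be a large integer. Reading \(r_j>0\), add \(h\).

Next repeat the following \(8R\) times: reading \(r_i\), add \(se_i/8\), and then reading \(r_j\), add \(e_j/8\). By \eqref{signkernel}, the first move raises \(sr_i\) by \(1/2\) and lowers \(r_j\) by at most \(1/2\). The second raises \(r_j\) by \(1/2\) and lowers \(sr_i\) by at most \(1/2\). So \(sr_i\) never falls below its starting value, \(r_j\) never falls below \(1/2\), and we arrive at \(M+h+sRe_i+Re_j\).

Reading \(r_i\), add \(-s(Re_i+W\varphi/2)\). Now \(r_j=4R+O(1)\ge1\). Reading \(r_j\), add \(-h-Re_j+W\varphi/2\). The net change is \(\frac{1-s}2W\varphi\).
\end{proof}

A \emph{grid} is a translate of \(\Delta\mathbb Z\) with \(0<\Delta\le1\). Its \emph{intervals} are the components of its complement.

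\begin{lem}[Lookup]\label{lookup}
Let \(i\ne j\) and \(B\ge0\), and put \(\xi=r_i-B(1-G_{ij})\). Fix a grid and a pattern \(\varphi_I\) for each of its intervals \(I\). Consider a bounded set on which \(\xi\) is bounded away from the grid, \(r_j\ge1\), and
\begin{equation}\label{room}
B(1-G_{ij})+r_j-\tfrac14(3+G_{ij})\,r_i\ge2 .
\end{equation}
On this set, adding \(W\varphi_I\) for the interval \(I\) that contains \(\xi\) is programmable.
\end{lem}

\begin{proof}
Only finitely many intervals occur. We visit them from left to right. At an interval \(I\) with right endpoint \(\theta\), apply Lemma \ref{branch} with
\[
h=B(e_j-e_i)-\tfrac\theta4e_i,
\]
adding \(W\varphi_I+Re_j\) if the branch is taken. Here \(R\) is one large constant. By \eqref{signkernel},
\[
r_i(D,M+h)=\xi-\theta,\qquad r_j(D,M+h)=r_j+B(1-G_{ij})-\tfrac\theta4(3+G_{ij}).
\]

A pair that has not yet taken a branch is unchanged, and its own interval is \(I\) or lies to the right of \(I\). So \(\theta\le\xi+1\le r_i+1\), and \eqref{room} gives \(r_j(D,M+h)\ge1\). The hypotheses of Lemma \ref{branch} hold, and the branch is taken exactly when \(\xi\in I\).

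A pair that has already taken a branch has all residuals at least \(2R-O(1)\), with or without \(h\). For large \(R\) the hypotheses hold again, and the branch is not taken. So every pair branches exactly once. Finally, reading \(r_j>0\), subtract \(Re_j\).
\end{proof}

\subsection{Recording a dataset and playing back the answer}

\begin{proof}[Proof of Theorem \ref{main}]
For any fixed step sizes, \(D\mapsto f_{M_t}\) is symmetric. This follows by induction on \(t\), since \(\Omega\) is orthogonally invariant and the updates are odd in the residuals. If (ii) holds with \(\delta<1/2\), some schedule succeeds on both \(D\) and \(QD\), and some schedule succeeds on both \(D\) and \(-D\). So each \(F^k\) is symmetric up to \(2\delta\). Letting \(\delta\to0\) gives (i).

Now assume (i). By oddness it suffices to treat the compact set \(\cD^+=\{D\in\cD:y_1>0\}\). By compactness, \(y_1\) and all \(1-G_{ij}\) with \(i\ne j\) are bounded below by a positive constant on \(\cD^+\). Let \(Y\) bound all \(|y_j|\).

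\paragraph{A finite table.}
Call \((G,y)\) the \emph{signature} of a dataset, and compare signatures in the maximum norm. Two datasets have the same signature exactly when they differ by an orthogonal map. So every continuous \(O(d)\)-invariant function on \(\cD^+\) is a uniformly continuous function of the signature.

Suppose that a pattern \(\varphi\) is continuous away from the origin. Then \(D\mapsto W\varphi\) is continuous into \(L^2(\Omega)\), by bounded convergence: for almost every \(\omega\), either \(g(\omega)\ne0\), or \(g(\omega)=0\) for all nearby datasets as well. It follows that \(\|f_{W\varphi}-F^k_D\|_\infty\) and \(r_1(D,W\varphi)\) are continuous in \(D\). They are also \(O(d)\)-invariant.

At each dataset and for each \(k\), Lemma \ref{dense} gives such a pattern for which the first quantity is less than \(\delta/3\) and the second is nonzero. These properties persist for nearby signatures, with \(r_1\) bounded away from zero. Take a finite subcover and a Lebesgue number. We obtain a finite set \(\cL\) of patterns and constants \(\lambda>0\) and \(0<\kappa\le\min(1,\delta/9)\) with the following property. For every \(C\subseteq\cD^+\) whose signatures have diameter at most \(\lambda\), there are \(\varphi^k\in\cL\) and \(s^k\in\{\pm1\}\) such that
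\begin{equation}\label{table}
\|f_{W\varphi^k}-F^k_D\|_\infty\le\delta/3,\qquad s^kr_1(D,W\varphi^k)\ge4\kappa\qquad(D\in C,\ k\le K).
\end{equation}
Enlarge \(\cL\) to contain \(0\) and to be closed under negation.

The quantity \(r_2-\frac14(3+G_{12})r_1\) does not change when a multiple of \(e_1\) is added to the readout. So there is one constant \(B_*\) for which \eqref{room} holds, with \((i,j)=(1,2)\), at every pair \((D,W\varphi+te_1)\) with \(D\in\cD\), \(\varphi\in\cL\) and \(t\in\R\). Put
\[
\xi_*=r_1-B_*(1-G_{12}),\qquad Z=\max_{D\in\cD,\ \varphi\in\cL}|\xi_*(D,W\varphi)|,\qquad L=Y+Z+3 .
\]
Shrink \(\lambda\) so that each function \(D\mapsto\xi_*(\pm D,W\varphi)\) with \(\varphi\in\cL\) varies by at most \(\kappa\) on every set \(C\) as above.

\paragraph{Avoiding ties.}
We will perform \(\Lambda=n+\binom n2+2K\) lookups. Fix an integer \(b\ge\Lambda/\delta\). At each lookup, after choosing the spacing \(\Delta\) and the constant \(B\), we shift the grid by an independent uniform element of \(\{0,\Delta/b,\dots,(b-1)\Delta/b\}\). We \emph{discard} the datasets whose value of \(\xi\) is at distance less than \(\Delta/(2b)\) from the grid.

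Given the earlier shifts, at most one of the \(b\) choices discards any particular dataset. So each dataset survives all lookups with probability at least \(1-\delta\). From here on we speak only of datasets that have survived so far. Later constants may depend on earlier shifts.

\paragraph{Recording.}
Reading \(r_1=-y_1<0\), add \(Le_1\). Throughout this phase the readout is \(Ne_1\), where the \emph{code} \(N=N(D)\) is a positive multiple of \(L\) and takes finitely many values. In particular all residuals are bounded and at least \(1\), so \eqref{room} holds for any \(i\neq j\) once \(B\) is large.

To \emph{record} a pair \((i,j)\), choose such a \(B\), and a multiple \(\bar N\) of \(L\) that bounds the current codes. Use a grid of spacing \(\min(1,\lambda/2)\) and number the intervals that occur \(0,1,2,\dots\). By Lemma \ref{lookup}, add \(a\bar Ne_1\) when \(\xi\) lies in interval number \(a\). The new code \(N+a\bar N\) determines both \(N\) and \(a\). So two datasets \(D,D'\) with the same final code have the same code at every stage, and at every stage their values of
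\begin{equation}\label{reading}
\xi=N(3+G_{1i})-y_i-B(1-G_{ij})
\end{equation}
differ by at most \(\min(1,\lambda/2)\).

First record the \(n\) pairs \((1,2),(2,1),(3,1),\dots,(n,1)\). Let \(A\ge1\) be the largest value of \(\bar N+B\) used for them. By \eqref{reading},
\[
\max_i|y_i-y'_i|\le\lambda/2+A\max_{i,j}|G_{ij}-G'_{ij}| .
\]
Then record every pair \(i<j\). If the residuals currently lie in \([1,\rho]\), choose \(B\ge2A(1+\rho)/\lambda\). Since \(\xi=r_i-B(1-G_{ij})\), we get
\[
|G_{ij}-G'_{ij}|\le(1+\rho)/B\le\lambda/(2A).
\]
So the set \(C_N\) of datasets with final code \(N\) has signatures of diameter at most \(\lambda\). From now on \(N\) means this final code, and \(\varphi^k_N,s^k_N\) are the patterns and signs that \eqref{table} gives for \(C_N\).

\paragraph{Playback.}
At a checkpoint the large term \(Ne_1\) has to be gone, so we hide the code in the low digits of \(\xi_*\). For each \(k\), choose numbers \(c^k_N\), distinct for different \(N\), such that
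\begin{equation}\label{digits}
\big|\xi_*(s^k_ND,\,s^k_NW\varphi^k_N)-c^k_N\big|\le2\kappa\qquad(D\in C_N).
\end{equation}
This is possible because the first term varies by at most \(\kappa\) on \(C_N\). Choose a spacing \(\Delta\le\kappa\) such that, for each \(k\), the \(c^k_N\) are more than \(3\Delta\) apart. We use lookups in the following form.

\begin{quote}
\((*)\) Suppose that each current readout has the form \(M=W\varphi+te_1\), with \(\varphi\in\cL\) and \(t\) bounded. Suppose that there are signs \(s_N\) such that \(s_Nr_1(D,M)\ge\kappa\), and such that the values of \(\xi_*(s_ND,s_NM)\) for different codes are more than \(\Delta\) apart. Then one lookup can add \(W\varphi'\), for any pattern \(\varphi'\) depending on \(N\) and on the interval containing \(\xi_*(s_ND,s_NM)\).
\end{quote}

To see this, work with the pairs \((s_ND,s_NM)\). Reading \(r_1\ge\kappa\), add a fixed multiple of \(e_1\) that makes \(r_2\ge1\). This translates \(\xi_*\) by a constant, and we translate the grid with it. Lemma \ref{lookup} applies by our choice of \(B_*\), and each interval determines \(N\). Use it to add \(s_NW\varphi'\) and to remove the extra multiple of \(e_1\). Every program commutes with \((D,M)\mapsto(-D,-M)\) and keeps its margin, so the same programs add \(W\varphi'\) to the original pairs. This proves \((*)\).

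We claim that for \(k=1,\dots,K\) in turn we can reach a readout with
\begin{equation}\label{checkpoint}
M=W\varphi^k_N+te_1,\qquad\big|\xi_*(s^k_ND,s^k_NM)-c^k_N\big|\le\Delta,
\end{equation}
where \(t\) may depend on \(D\). Comparing with \eqref{digits} shows that \(|4t|\le3\kappa\). By \eqref{signkernel} and \eqref{table}, such a readout satisfies
\[
\|f_M-F^k_D\|_\infty\le\delta/3+3\kappa\le2\delta/3,\qquad s^k_Nr_1(D,M)\ge\kappa .
\]
So it is accurate, and \((*)\) applies to it with the signs \(s^k_N\). Also \((*)\) applies to the recorded readout \(Ne_1\) with positive signs, since there the values of \(\xi_*\) for different codes are at least \(4L-2Z>1\) apart.

To reach checkpoint \(k\), use \((*)\) once to replace \(W\varphi^{k-1}_N\) (or \(Ne_1\), if \(k=1\)) by \(W\varphi^k_N+s^k_NNe_1\). The leftover term \(te_1\) has \(|4t|\le3\kappa\le3\). Now \(s^k_Nr_1\ge\kappa\), and \(\xi_*(s^k_ND,s^k_NM)\) is within \(Z+3\) of \(4N\). Since \(4L-2Z-6>1\), we can use \((*)\) again with the signs \(s^k_N\). This time add \(s^k_N(c^k_N-\theta)e_1/4\), where \(\theta\) is the right endpoint of the interval containing \(\xi_*(s^k_ND,s^k_NM)\). This gives \eqref{checkpoint}.

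\paragraph{Back to ADAM.}
For each of the finitely many choices of shifts, we have built a chain of programmable operations on the surviving datasets. Compose them into one program with a positive margin, and run it by Lemma \ref{run}. Both approximations can be made accurate enough that together they change each checkpoint predictor by at most \(\delta/3\). This proves (ii).
\end{proof}

\section{Closing the Performance Gap}

Since the frozen model can imitate any symmetric learner, it can imitate the best one. Let \(\cF\) be a class of measurable targets \(\tau:\Sph\to[-1,1]\). Draw \(n\) independent examples with \(x\) uniform, \(y\in\{\pm1\}\) and \(\E[y\mid x]=\tau(x)\). Write \(\|\cdot\|\) for the \(L^2\) norm under the uniform distribution. The minimax risk is
\[
R_n(\cF)=\inf_{\hat f}\sup_{\tau\in\cF}\E\|\hat f-\tau\|^2,
\]
where the infimum is over all estimators. These may be randomized, discontinuous or asymmetric, so every architecture and every form of feature learning is included.

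\begin{cor}\label{minimax}
Let \(\cF\) be closed under negation and under orthogonal maps of the input. For every \(n\ge2d+2\) and \(\delta>0\), there is one deterministic sequence of positive step sizes \(\alpha_1,\dots,\alpha_T\) such that
\[
\sup_{\tau\in\cF}\E\min\big\{\|f_{M_T}-\tau\|^2,\,4\big\}\le R_n(\cF)+\delta .
\]
In particular, if the final output is clipped to \([-1,1]\), the infimum of the worst case risk over step sizes is exactly \(R_n(\cF)\).
\end{cor}

No extra examples and no constant factors are lost. The situation for kernel optimizers is very different.

\begin{cor}\label{gap}
Let \(d\ge4\), and let \(\cF\) consist of the single neurons \(\tau_a(x)=\sin(2d\,a\cdot x)\), \(a\in\Sph\). Measure risk by \(\sup_a\E\min\{\|\hat f-\tau_a\|^2,4\}\).
\begin{enumerate}
\item[(a)] For each \(\delta>0\), ADAM on the frozen ReLU model, with suitable step sizes fixed in advance, has risk at most \(\delta\) using \(n=O_\delta(d\log d)\) examples.
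\item[(b)] If \(n\le e^{d/8}/384\), then SGD and ADAM*, started from zero, have risk at least \(1/4\). This holds for any frozen features with kernel sections in \(L^2(\Sph)\), even if the order and step sizes depend on the data.
\end{enumerate}
\end{cor}

Both proofs are in the appendix. Part (b) is a standard dimension argument \cite{yehudai,kamath}, included for comparison with (a).

So the thesis of \cite{sernau}, that freezing an infinite model need not cost anything, holds for the ReLU model in a strong statistical sense. It does depend on the optimizer. Averaging the second moments is what gives ADAM* its kernel representation, and it is also what destroys this property.

The argument for (b) applies equally to any frozen model of width at most \(e^{d/8}/384\), with any optimizer and any amount of data, so enormous width is unavoidable here. We leave open how much of the effect survives with short or monotone schedules, and whether Theorem \ref{main} extends to deep frozen features.

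\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{run}]
We start with a standard bound. Let \(\sigma=\beta_1/\sqrt{\beta_2}<1\) and \(C=((1-\beta_2)(1-\sigma^2))^{-1/2}\). Suppose that the last \(\ell\ge0\) gradients vanish at \(\omega\). By Cauchy--Schwarz,
\[
\frac{|m_t|}{1-\beta_1}\le\sum_{h=\ell}^{t-1}\beta_1^h|J_{t-h}|\le\Big(\sum_{h\ge\ell}\sigma^{2h}\Big)^{1/2}\Big(\frac{v_t}{1-\beta_2}\Big)^{1/2},
\]
and so
\begin{equation}\label{bounded}
|U_t(\omega)|\le C\sigma^\ell .
\end{equation}
In particular \(|U_t|\le C\) always. The same argument gives \(|\Phi_w|\le C\).

Let the steps of the program be \((w^k,A_k)\). Fix an integer \(\ell\ge1\) and \(0<\eta\le1\). Put \(t_0=0\), and let \(t_k\) be the first time \(t\ge t_{k-1}+\ell\) such that \(i_{t-h}=w^k_h\) for all \(0\le h<\ell\). It exists because the order is rich. Set \(\alpha_{t_k}=A_k\), and set \(\alpha_t=\eta2^{-t}\) at all other times. Then \(\|M_t\|_\infty\le C(1+\sum_kA_k)\), so all residuals are bounded, uniformly in \(t,\ell,\eta\) and \(D\in\cD\).

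Below, \(o(1)\) refers to \(\ell\to\infty\) and \(\eta\to0\), uniformly over the datasets with margin \(\gamma\). If \(\epsilon\) is added to the denominator of \(U_t\), the bound \eqref{bounded} still holds, and we let \(\epsilon\to0\) as well.

Suppose inductively that \(\|M_{t_{k-1}}-M^{(k-1)}\|_2=o(1)\), where \(M^{(0)}=0\). The same then holds for every \(M_t\) with \(t_{k-1}\le t<t_k\). Write \(w=w^k\) and \(r=r(D,M^{(k-1)})\). The last \(\ell\) gradients up to time \(t_k\) use residuals \(r+o(1)\), and all earlier gradients have total weight at most \(\beta_2^\ell\) in either average. So the bias corrected moments at time \(t_k\) are
\[
\sum_j\big(p_j(w)r_j+o(1)\big)g_j\qquad\text{and}\qquad\sum_j\big(q_j(w)r_j^2+o(1)\big)g_j^2,
\]
with error terms that do not depend on \(\omega\).

Fix \(\zeta>0\), and let \(E_\zeta\) be the event that every nonzero \(|g_j|\) lies in \([\zeta,1/\zeta]\). Consider \(\omega\in E_\zeta\). If \(g_j(\omega)\ne0\) for some index \(j\) in \(w\), then \(q(w)\cdot(r\odot g)^2\ge q_j(w)\gamma^2\zeta^2>0\), so \(U_{t_k}=\Phi_w(r\odot g)+o(1)\) uniformly in such \(\omega\). Otherwise \(\Phi_w(r\odot g)=0\) and the last \(\ell\) gradients vanish, so \eqref{bounded} gives the same conclusion. Hence
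\[
\|U_{t_k}-\Phi_w(r\odot g)\|_2\le o(1)+2C\Pr(E_\zeta^c)^{1/2}.
\]
The last term tends to zero with \(\zeta\). It does so uniformly on \(\cD\), since in the ReLU model the law of each \(g_j\) does not depend on the dataset. So \(\|M_{t_k}-M^{(k)}\|_2=o(1)\), which completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{patterns}]
By scale invariance we may work on the unit sphere of \(\R^n\). Let \(\mu\) be a finite signed measure there that annihilates \(\Phi_w\) for every complete \(w\). By the Hahn--Banach theorem, it suffices to show that \(\mu\) annihilates \(z_j\psi(z^2)\).

The function
\[
H(p,q)=\int(p\cdot z)(q\cdot z^2)^{-1/2}\,d\mu(z)
\]
is smooth on \(\R^n\times(0,\infty)^n\), and it vanishes on the set \(\Gamma=\{(p(w),q(w)):w\text{ complete}\}\).

We claim that if a smooth function \(H'\) vanishes on \(\Gamma\), then so does \((\partial_{q_l}-\partial_{q_n})H'\) for each \(l<n\). Fix a complete \(w\). For large \(h\), replacing \(w_h\) by \(l\) or by \(n\) gives two complete words. Their points in \(\Gamma\) both tend to \((p(w),q(w))\) as \(h\to\infty\), and they differ by
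\[
\big((1-\beta_1)\beta_1^h\,a,\ (1-\beta_2)\beta_2^h\,a\big),
\]
where \(a\) is the difference of the \(l\)th and \(n\)th standard basis vectors. Apply the mean value theorem, divide by \((1-\beta_2)\beta_2^h\), and let \(h\to\infty\). Since \(\beta_1<\beta_2\), only the derivative in \(q\) survives. This proves the claim.

Apply the claim repeatedly to \(H\) and differentiate under the integral. For each \((p,q)\in\Gamma\) and every polynomial \(P\), we get
\[
\int(p\cdot z)(q\cdot z^2)^{-1/2}P(t_1,\dots,t_{n-1})\,d\mu(z)=0,\qquad t_l=\frac{z_l^2-z_n^2}{q\cdot z^2}.
\]
Since \(\sum_lq_l=1\), we have \(\sum_{l<n}q_lt_l=1-z_n^2/(q\cdot z^2)\). So the \(t_l\) determine \(z^2/(q\cdot z^2)\), and hence \(z^2\). By the Stone--Weierstrass theorem, polynomials in the \(t_l\) are dense in the continuous functions of \(z^2\). The factor \((q\cdot z^2)^{-1/2}\) is a positive function of this kind. It follows that \(\int(p\cdot z)\psi(z^2)\,d\mu=0\) for every continuous \(\psi\).

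Finally, take complete words that begin with longer and longer runs of \(j\). Then \(p(w)\cdot z\to z_j\) uniformly, as needed.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dense}]
Let \(V\) be the closure in \(C(\Sph)\) of the functions in question. It is a vector space. Write \(z(\omega)=u\odot g/|u\odot g|\). When \(g\neq0\), this lies in the nonnegative part of the unit sphere. There \(z\) is a continuous function of \(z^2\) and \(\sum_jz_j\ge1\), so any continuous \(\chi(z)\) can be written as \(\sum_jz_j\psi(z^2)\) with \(\psi\) continuous. By Lemma \ref{patterns}, \(V\) contains \(x\mapsto\E[\chi(z(\omega))g_\omega(x)]\), where we set \(\chi(0)=0\).

Call \(\omega_0\) \emph{visible} if \(\omega_0\cdot\tilde x_j>0\) for at least \(d+1\) indices \(j\). Let \(\omega_0\) be a visible unit vector, and suppose that \(z(\omega_k)\to z(\omega_0)\). Put \(c_k=1/|u\odot g(\omega_k)|\). For those \(d+1\) indices, \(g_j(\omega_k)\) is eventually positive, and \(c_k\omega_k\cdot\tilde x_j\to c_0\omega_0\cdot\tilde x_j\). The corresponding \(\tilde x_j\) form a basis, so \(\omega_k/|\omega_k|\to\omega_0\).

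Choose continuous \(\chi_k\ge0\), positive at \(z(\omega_0)\) and supported within \(1/k\) of it. Since \(z\) is continuous near \(\omega_0\), we can scale \(\chi_k\) so that \(\E[\chi_k(z(\omega))|\omega|]=1\). Then
\[
\E\big[\chi_k(z(\omega))\,g_\omega(x)\big]=\E\big[\chi_k(z(\omega))\,|\omega|\,g_{\omega/|\omega|}(x)\big]\longrightarrow g_{\omega_0}(x)
\]
uniformly in \(x\). So \(V\) contains \(g_\omega\) for every visible \(\omega\).

The inputs are distinct and \(n\ge2d+2\), so some affine hyperplane has at least \(d+1\) of them strictly on each side. Thus both \(\omega\) and \(-\omega\) are visible for all \(\omega\) in a nonempty open set. Since \(g_\omega(x)-g_{-\omega}(x)=4\sqrt\pi\,\omega\cdot\tilde x\), the space \(V\) contains all affine functions.

For almost every \(\omega\), at least one of \(\pm\omega\) is visible, and the same identity gives \(g_\omega\in V\). By continuity this holds for all \(\omega\). ReLU units with biases span a dense subspace of the continuous functions on any compact subset of \(\R^d\) \cite{leshno}, so \(V=C(\Sph)\).
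\end{proof}

\begin{proof}[Proof of Corollary \ref{minimax}]
Let \(\mu\) be the product of the uniform distribution on the inputs and counting measure on \(\{\pm1\}^n\). It has mass \(2^n\), and for every target the law of \(D\) is at most \(\mu\).

Take an estimator with worst case risk less than \(R_n(\cF)+\delta/2\). Clipping it to \([-1,1]\) and averaging over its internal randomness do not increase its risk. It is now a bounded function of \((D,x)\). Approximate it in \(L^2(\mu\otimes\text{uniform})\) by a continuous function \(F'\) with values in \([-1,1]\). The square root of the risk at each target changes by at most the approximation error, so we can keep the worst case risk below \(R_n(\cF)+\delta/2\).

Next we use the classical averaging argument of Hunt and Stein. Let \(F_D(x)\) be the average of \(sF'_{sQD}(Qx)\) over a uniform sign \(s\) and a Haar distributed \(Q\in O(d)\). This rule is continuous and symmetric. By convexity and the invariance of \(\cF\), its worst case risk is no larger than that of \(F'\).

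Generic datasets form an invariant open set of full \(\mu\)-measure. Given \(0<\eta\le1\), choose a compact invariant subset \(\cD\) whose complement has \(\mu\)-measure at most \(\eta\). Apply Theorem \ref{main} with \(K=1\) and accuracy \(\eta\). By Fubini's theorem, one of its finitely many schedules satisfies \(\|f_{M_T}-F_D\|_\infty\le\eta\) outside a set of \(\mu\)-measure at most \((2^n+1)\eta\). On that set the truncated loss is at most \(4\). Elsewhere it is at most \(\|F_D-\tau\|^2+5\eta\). Taking \(\eta\) small proves the bound. The last statement follows because the loss of the clipped output is at most the truncated loss.
\end{proof}

\begin{proof}[Proof of Corollary \ref{gap}]
(a) The class has the symmetries required by Corollary \ref{minimax}. Since \(\|\tau_a-\tau_{a'}\|_\infty\le2d|a-a'|\), it has a uniform \(\sqrt\delta/2\)-net whose size has logarithm \(O_\delta(d\log d)\). By Hoeffding's inequality and a union bound, least squares over this net has risk at most \(\delta/4+O_\delta(\sqrt{d\log d/n})\). So \(R_n(\cF)\le\delta/2\) for a suitable \(n=O_\delta(d\log d)\), and Corollary \ref{minimax} applies.

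(b) Let \(k=d/2-1\ge1\). In terms of the Bessel function \(\mathsf J_k\),
\[
\chi(t):=\E\cos(t\,a\cdot x)=\Gamma(k+1)(2/t)^k\,\mathsf J_k(t).
\]
Since \(|\mathsf J_k|\le1\) and \(\Gamma(k+1)\le k^k\), we have \(|\chi(t)|\le(d/t)^k\). Also
\[
\langle\tau_a,\tau_{a'}\rangle=\tfrac12\big(\chi(2d|a-a'|)-\chi(2d|a+a'|)\big).
\]
So \(\|\tau_a\|^2\ge3/8\), and \(|\langle\tau_a,\tau_{a'}\rangle|\le2^{-k}\) whenever \(|a\cdot a'|\le1/2\). For independent uniform \(a,a'\), the standard bound on spherical caps gives \(\Pr(|a\cdot a'|>1/2)\le2e^{-d/8}\). Hence
\[
\E\langle\tau_a,\tau_{a'}\rangle^2\le4^{-k}+2e^{-d/8}\le6e^{-d/8}.
\]

The output of SGD or ADAM* lies in the span of the \(n\) kernel sections \(f_{g_1},\dots,f_{g_n}\). The orthogonal projection \(\Pi\) onto this span depends only on the inputs, so it is independent of \(a\). By Cauchy--Schwarz for the Hilbert--Schmidt inner product,
\[
\E_a\|\Pi\tau_a\|^2=\big\langle\Pi,\E_a[\tau_a\otimes\tau_a]\big\rangle\le\sqrt{n\,\E\langle\tau_a,\tau_{a'}\rangle^2}\le\sqrt{6/384}=\tfrac18 .
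\]
The truncated loss is at least \(\|\tau_a\|^2-\|\Pi\tau_a\|^2\). Its average over \(a\) and the data is therefore at least \(3/8-1/8=1/4\).
\end{proof}

\end{document}
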